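# A short proof of strong convergence for a split feasibility and fixed point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Agarwal, Postolache and Liou gave an algorithm for a split feasibility and fixed point problem with one nonexpansive and one Lipschitzian pseudocontractive mapping in Hilbert spaces. When a solution exists and their control conditions hold, the algorithm converges strongly to the solution nearest a given point. We give a short, self-contained proof of this theorem under the same hypotheses. It rests on one recursive inequality and one weak limit. It needs no preliminary bound on the iterates, no division into cases, and no quoted lemma on real sequences.

**MSC:** 47J25; 47H09; 65J15; 90C25

**Keywords:** split feasibility problem; fixed point problem; pseudocontractive mapping; Halpern iteration

## 1 Introduction

Consider real Hilbert spaces $H_1$, $H_2$, nonempty closed convex sets $C\subset H_1$, $Q\subset H_2$, and a bounded linear operator $A:H_1\to H_2$ with adjoint $A^*$. For mappings $T:H_1\to H_1$ and $S:H_2\to H_2$, we are concerned with the problem

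$$\text{find } x\in C\cap \operatorname{Fix}(T)\ \text{ with }\ Ax\in Q\cap\operatorname{Fix}(S). \tag{1.1}$$

It contains two familiar problems.

(i) The choice $S=I$, $T=I$ gives the split feasibility problem of Censor and Elfving [1]:

$$x\in C,\qquad Ax\in Q. \tag{1.2}$$

(ii) The choice $C=H_1$, $Q=H_2$ gives the split common fixed point problem of Censor and Segal [2]:

$$x\in \operatorname{Fix}(T),\qquad Ax\in \operatorname{Fix}(S). \tag{1.3}$$

The standard method for (1.2) is Byrne's CQ algorithm [3],

$$x_{n+1}=P_C\big(x_n-\delta A^*(I-P_Q)Ax_n\big).$$

Yao, Agarwal, Postolache and Liou [4] treated (1.1) for nonexpansive $S$ and Lipschitzian pseudocontractive $T$. They combined a step of this type with Halpern's anchoring [5] at a point $u$ and with an Ishikawa step [6], and proved strong convergence to the solution $p$ nearest $u$ (Theorem 3.2 below). Weakly convergent schemes for problems of this kind appear in [7, 8].

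The proof in [4] quotes a demiclosedness principle, Xu's lemma [9] and Maingé's lemma [10]. It first bounds the iterates, and then argues in two cases, according to whether $\|x_n-p\|$ eventually decreases. Two ways of shortening such arguments are known.

The first is to quote a general result that takes over the case analysis. Examples are the convergence theorem of Aoyama, Kimura and Kohsaka [11, Theorem 4.1], whose proof uses Maingé's lemma, and the lemmas on real sequences in [12, 13] and [14, Lemma 3.1].

The second, which is closest to this paper, is to divide the residual terms $R_n\ge 0$ by the anchoring weight $\alpha_n$. This leads to a recursion of the form

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big(2\langle u-p,x_{n+1}-p\rangle-R_n/\alpha_n\big). \tag{1.4}$$

One proves that the iterates are bounded, shows that the upper limit of the last bracket is finite and then nonpositive, and applies Xu's lemma. This device has been used for other split algorithms; see [15, 16], which we cite from memory.

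We keep the division by $\alpha_n$, but replace (1.4) with

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big(\|u-p\|^2-E_n\big),\qquad E_n=\|u-u_n\|^2+R_n/\alpha_n,$$

where $u_n$ is the intermediate iterate. Both terms of $E_n$ are nonnegative. An upper bound for $E_n$ along a subsequence therefore bounds $u_n$ and forces the residuals to vanish at the same time. If $\liminf E_n<\|u-p\|^2$, this produces a solution closer to $u$ than $p$, which is impossible. Convergence follows at once.

The individual ingredients are classical. Lemma 2.1 is proved by Minty's argument [17], estimate (3.2) is of the usual CQ type, and (3.3) is the three-point inequality for a projection. Estimate (3.4) is Ishikawa's [6], derived here from monotonicity as in the analysis of extragradient methods. The lower bound for $E_n$ follows the usual reasoning for penalty methods. Our contribution is to arrange these so that the other stages of the earlier arguments are no longer needed.

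## 2 Preliminaries

In a real Hilbert space $H$ we have

$$2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2. \tag{2.1}$$

If $K\subset H$ is nonempty, closed and convex, then for $x\in H$ and $y\in K$ the metric projection $P_K$ satisfies

$$\langle x-P_Kx,\,y-P_Kx\rangle\le0,\quad\text{equivalently}\quad \|P_Kx-y\|^2\le\|x-y\|^2-\|x-P_Kx\|^2. \tag{2.2}$$

We write $\rightharpoonup$ for weak convergence and use only its textbook properties. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, closed convex sets are weakly closed, and bounded linear operators preserve weak convergence.

A mapping $U:H\to H$ is *$L$-Lipschitzian* if $\|Ux-Uy\|\le L\|x-y\|$ for all $x,y$, and *nonexpansive* if this holds with $L=1$. It is *pseudocontractive* if $\langle Ux-Uy,x-y\rangle\le\|x-y\|^2$ for all $x,y$, that is,

$$\langle (I-U)x-(I-U)y,\,x-y\rangle\ge0. \tag{2.3}$$

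Nonexpansive mappings are pseudocontractive, so the following known lemma covers both $S$ and $T$.

**Lemma 2.1** *Let $U:H\to H$ be continuous and pseudocontractive. If $z_n\rightharpoonup z$ and $z_n-Uz_n\to0$, then $Uz=z$. Moreover, the fixed point set $\operatorname{Fix}(U)$ is closed and convex.*

*Proof* Put $F=I-U$. Passing to the limit in $\langle Fv-Fz_n,v-z_n\rangle\ge0$ gives

$$\langle Fv,v-z\rangle\ge0\quad\text{for all } v\in H. \tag{2.4}$$

For any $z$ satisfying (2.4), take $v=z-tFz$, divide by $t>0$ and let $t\to0$. This yields $-\|Fz\|^2\ge0$, so $Uz=z$. Conversely, every fixed point satisfies (2.4), by (2.3). Thus $\operatorname{Fix}(U)$ is defined by the continuous affine inequalities (2.4), so it is closed and convex. □

## 3 Main results

Let $H_1,H_2,C,Q,A$ be as in Section 1. Let $S:H_2\to H_2$ be nonexpansive, and let $T:H_1\to H_1$ be pseudocontractive and $L$-Lipschitzian with $L>0$. We suppose throughout that the solution set

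$$\Gamma=\{x\in C\cap\operatorname{Fix}(T): Ax\in Q\cap\operatorname{Fix}(S)\}$$

is nonempty. It is closed and convex by Lemma 2.1, so $P_\Gamma$ is defined.

**Algorithm 3.1** ([4]) Choose $u,x_0\in H_1$, sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ in $(0,1)$, and $\delta>0$ with $\delta\|A\|^2<1$. For $n\ge0$, compute

$$\begin{cases}u_n=P_C\big[\alpha_nu+(1-\alpha_n)\big(x_n-\delta A^*(I-SP_Q)Ax_n\big)\big],\\ x_{n+1}=(1-\beta_n)u_n+\beta_nT\big((1-\gamma_n)u_n+\gamma_nTu_n\big).\end{cases} \tag{3.1}$$

**Theorem 3.2** ([4, Theorem 3.2]) *Suppose that*

(C1) $\alpha_n\to0$;

(C2) $\sum_n\alpha_n=\infty$;

(C3) $0<a<\beta_n<c<\gamma_n<b<\dfrac1{\sqrt{1+L^2}+1}$ *for some constants $a,b,c$ and all $n$.*

*Then the iterates $x_n$ of Algorithm 3.1 converge in norm to $P_\Gamma(u)$.*

*Proof* Put $p=P_\Gamma(u)$ and

$$\begin{aligned}q_n&=P_QAx_n,& e_n&=Ax_n-Sq_n,& w_n&=x_n-\delta A^*e_n,\\ f_n&=u_n-Tu_n,& v_n&=u_n-\gamma_nf_n,& d_n&=u_n-Tv_n.\end{aligned}$$

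Then $u_n=P_C[\alpha_nu+(1-\alpha_n)w_n]$ and $x_{n+1}=u_n-\beta_nd_n$.

*Step 1: the recursion.* We follow the distance to $p$ along $x_n\mapsto w_n\mapsto u_n\mapsto x_{n+1}$.

Since $Ap\in Q\cap\operatorname{Fix}(S)$, nonexpansiveness of $S$ and (2.2) give

$$\|A(x_n-p)-e_n\|^2=\|Sq_n-Ap\|^2\le\|q_n-Ap\|^2\le\|A(x_n-p)\|^2-\|Ax_n-q_n\|^2.$$

Hence $2\langle A^*e_n,x_n-p\rangle\ge\|e_n\|^2+\|Ax_n-q_n\|^2$. With $\kappa=\delta(1-\delta\|A\|^2)>0$, expanding $\|x_n-p-\delta A^*e_n\|^2$ yields

$$\|w_n-p\|^2\le\|x_n-p\|^2-\kappa\|e_n\|^2-\delta\|Ax_n-q_n\|^2. \tag{3.2}$$

Since $p\in C$, (2.2) gives $\alpha_n\langle u-u_n,p-u_n\rangle+(1-\alpha_n)\langle w_n-u_n,p-u_n\rangle\le0$. By (2.1), this is the same as

$$\|u_n-p\|^2\le\alpha_n\big(\|u-p\|^2-\|u-u_n\|^2\big)+(1-\alpha_n)\big(\|w_n-p\|^2-\|w_n-u_n\|^2\big). \tag{3.3}$$

Since $Tp=p$, inequality (2.3) for the pairs $(u_n,p)$ and $(v_n,p)$ reads

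$$\langle f_n,u_n-p\rangle\ge0,\qquad \langle d_n-\gamma_nf_n,\;u_n-p-\gamma_nf_n\rangle\ge0.$$

Add $\gamma_n$ times the first inequality to the second. Then use (2.1) and $\|d_n-f_n\|=\|Tu_n-Tv_n\|\le L\gamma_n\|f_n\|$ to obtain

$$2\langle d_n,u_n-p\rangle\ge2\gamma_n\langle d_n,f_n\rangle-2\gamma_n^2\|f_n\|^2\ge\gamma_n\|d_n\|^2+\gamma_n(1-2\gamma_n-L^2\gamma_n^2)\|f_n\|^2.$$

As $\beta_n\le\gamma_n$, expanding $\|u_n-p-\beta_nd_n\|^2$ yields

$$\|x_{n+1}-p\|^2\le\|u_n-p\|^2-\theta_n\|f_n\|^2,\qquad \theta_n=\beta_n\gamma_n(1-2\gamma_n-L^2\gamma_n^2). \tag{3.4}$$

The last number in (C3) is the positive root of $1-2t-L^2t^2$, so $\theta_n\ge a^2(1-2b-L^2b^2)>0$.

Chaining (3.4), (3.3) and (3.2), we arrive at

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big(\|u-p\|^2-E_n\big), \tag{3.5}$$

where

$$E_n=\|u-u_n\|^2+\frac{\theta_n}{\alpha_n}\|f_n\|^2+\frac{1-\alpha_n}{\alpha_n}\Big(\|w_n-u_n\|^2+\kappa\|e_n\|^2+\delta\|Ax_n-q_n\|^2\Big).$$

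*Step 2: the limit.* Fix $\varepsilon>0$. We claim that $E_n\ge\|u-p\|^2-\varepsilon$ for all $n$ from some index $N$ on.

Suppose instead that $E_n<\|u-p\|^2-\varepsilon$ along a subsequence. Along it, $\|u-u_n\|^2<\|u-p\|^2-\varepsilon$, so we may also assume that

$$u_n\rightharpoonup z,\qquad \|u-z\|^2\le\|u-p\|^2-\varepsilon.$$

The weights $\theta_n/\alpha_n$ and $(1-\alpha_n)/\alpha_n$ tend to infinity by (C1). Hence $f_n$, $w_n-u_n$, $e_n$ and $Ax_n-q_n$ all tend to $0$ along the subsequence. It follows that, along it,

$$x_n=w_n+\delta A^*e_n\rightharpoonup z,\qquad q_n\rightharpoonup Az,\qquad q_n-Sq_n=e_n-(Ax_n-q_n)\to0.$$

Lemma 2.1, applied to $T$ with $u_n$ and to $S$ with $q_n$, gives $Tz=z$ and $SAz=Az$. Also $z\in C$ and $Az\in Q$, because $u_n\in C$ and $q_n\in Q$. So $z$ is a point of $\Gamma$ closer to $u$ than $p$. This contradiction proves the claim.

For $n\ge N$, (3.5) now gives $\|x_{n+1}-p\|^2-\varepsilon\le(1-\alpha_n)\big(\|x_n-p\|^2-\varepsilon\big)$, and therefore

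$$\|x_{n+1}-p\|^2\le\varepsilon+\|x_N-p\|^2\prod_{k=N}^n(1-\alpha_k).$$

The product tends to $0$ by (C2). Since $\varepsilon$ was arbitrary, $x_n\to p$. □

The results of [4] for the two special problems follow by taking $S=I$, $T=I$ in the first case and $C=H_1$, $Q=H_2$ in the second. The parameters are chosen as in Algorithm 3.1.

**Corollary 3.3** *Suppose that the solution set $\Gamma_1$ of (1.2) is nonempty and that (C1) and (C2) hold. Then the iteration*

$$x_{n+1}=P_C\big[\alpha_nu+(1-\alpha_n)\big(x_n-\delta A^*(I-P_Q)Ax_n\big)\big]$$

*converges in norm to $P_{\Gamma_1}(u)$.*

**Corollary 3.4** *Suppose that the solution set $\Gamma_2$ of (1.3) is nonempty and that (C1)–(C3) hold. Then the iteration (3.1), with $P_C$ and $P_Q$ omitted, converges in norm to $P_{\Gamma_2}(u)$.*

In the theorem and in both corollaries, the choice $u=0$ gives the solution of least norm. The proof also shows that (C3) can be weakened.

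**Corollary 3.5** *Theorem 3.2 remains true if (C3) is replaced by*

$$\beta_n\le\gamma_n<\frac1{\sqrt{1+L^2}+1}\ \text{ for all } n,\qquad \frac{\alpha_n}{\beta_n\gamma_n(1-2\gamma_n-L^2\gamma_n^2)}\to0.$$

*Proof* Condition (C3) served only to ensure that $\beta_n\le\gamma_n$, $\theta_n>0$ and $\theta_n/\alpha_n\to\infty$. □

**Example 3.6** Fix $0<b<1/(\sqrt{1+L^2}+1)$, and take $\alpha_n=1/(n+2)$ and $\beta_n=\gamma_n=b(n+2)^{-1/3}$. Then (C1) and (C2) hold, while (C3) fails. Since $\alpha_n/\theta_n=O(n^{-1/3})$, Corollary 3.5 still gives $x_n\to P_\Gamma(u)$.
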